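\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof that Geometric Quantile Regions Contain Tukey Depth Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Singha, Kratz and Vadlamani proved that, for a continuous and fully supported distribution, the geometric quantile region of order $\alpha$ contains the Tukey depth region of level $(1-\alpha^2)/M_\gamma$, where $M_\gamma<1$ depends on the distribution. We derive this theorem from two one-line inequalities, starting from the definitions. The proof applies to every distribution on $\real^d$ and gives the better level $1-\alpha$. Their lower bound on extreme geometric quantiles in terms of univariate quantiles also receives a direct proof, in a stronger, directional form. A separate argument shows that the best level valid for all non-atomic distributions is $(1-\alpha)/2$.
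\end{abstract}

\section{Introduction}

Geometric quantiles \cite{Chaudhuri1996} and halfspace depth \cite{Tukey1975} are two standard ways of ordering multivariate data from the center outwards. The former minimise a tilted expected distance, while the latter measures the mass of halfspaces. Both are defined without moment conditions, and so both are available for heavy-tailed distributions.

Extreme geometric quantiles, whose order $\alpha$ is close to $1$, were studied by Girard and Stupfler under regular variation \cite{Girard2015} and under moment conditions \cite{Girard2017}; distributions with atoms are treated in \cite{Paindaveine2021}. Singha, Kratz and Vadlamani \cite{SKV} obtained a moment-free lower bound by comparing the two orderings. Their main theorem \cite[Theorem~3.3]{SKV} says that every point of depth at least $(1-\alpha^2)/M_\gamma$ is a geometric quantile of order at most $\alpha$. From it they deduce a lower bound in terms of univariate quantiles \cite[Theorem~3.7]{SKV}.

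The proof in \cite{SKV}, the only one we know of, estimates the mean of the unit vector $V$ pointing from the random vector $X$ to a given point $x$. It expresses $\|\E V\|^2$ through the distance between two independent copies of $V$, separates a spherical cap from a hemisphere, and bounds the mass of the cap uniformly in $x$ by comparing cones. The cap and the hemisphere have the line through $0$ and $x$ as their axis. A cited characterisation of geometric quantiles finishes the argument.

Our simplification is to use the direction of $\E V$ itself. The component of $V$ in that direction has mean $\|\E V\|$, is at most $1$, and is nonpositive on a halfspace containing $x$. Hence $\|\E V\|$ is at most one minus the depth of $x$. This removes the independent copy, the spherical geometry and the cones, together with the constant $M_\gamma$ and all assumptions on the distribution.

The ingredients are familiar. That $x$ is a geometric quantile with index $\E V$ is the easy half of the usual first-order characterisation \cite{Chaudhuri1996,Koltchinskii1997}; we include its one-line proof. The quantity $1-\|\E V\|$ is the spatial depth \cite{Serfling2002,Vardi2000}. Projecting unit vectors on one direction and bounding the result separately on two events is also how Minsker \cite[Lemma~2.1]{Minsker2015} controls the geometric median, with a ball in place of our halfspace.

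{\it Notation.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\real^d$, $d\ge2$, and $\sph$ for the unit sphere. Unless a hypothesis is stated, $X$ is an arbitrary random vector in $\real^d$.

{\it Structure of the paper.} Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves the inclusion and the univariate lower bound. Section~\ref{sec:sharp}, which is not needed for these proofs, finds the optimal depth level. Appendix~\ref{app:M} checks that $M_\gamma>0$ in the setting of \cite{SKV}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Geometric quantile \cite{Chaudhuri1996}]
For $0\le\alpha<1$ and $u\in\sph$, a geometric quantile of $X$ with index $\alpha u$ is a minimiser over $y\in\real^d$ of
\[
f_{\alpha u}(y)=\E\big[\|y-X\|-\|X\|\big]-\langle\alpha u,y\rangle .
\]
The quantile region $\calG(\alpha)$ is the set of all geometric quantiles with an index $\beta u$, where $0\le\beta\le\alpha$ and $u\in\sph$.
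\end{definition}

The integrand is bounded in absolute value by $\|y\|$, so $f_{\alpha u}$ is finite. If the law of $X$ is not concentrated on a line, there is exactly one minimiser \cite[Theorem~1]{Paindaveine2021}, written $q_X(\alpha u)$. In that case
\[
\calG(\alpha)=\{q_X(\beta u):0\le\beta\le\alpha,\ u\in\sph\},
\]
which is the notation of \cite{SKV}. Our proofs use neither existence nor uniqueness.

\begin{definition}[Halfspace depth \cite{Tukey1975}]
The halfspace (Tukey) depth of $x\in\real^d$ and the depth region of level $p>0$ are
\[
HD(x)=\inf_{u\in\sph}\pr\big(\langle u,X-x\rangle\ge0\big),
\qquad
\calD(p)=\{x\in\real^d:HD(x)\ge p\}.
\]
\end{definition}

To state the results of \cite{SKV}, we adopt their convention for the quantile of a real random variable $Y$,
\begin{equation}\label{eq:Q}
Q_Y(1-p)=\inf\{t\in\real:\pr(Y>t)<p\},\qquad 0<p\le1,
\end{equation}
and their constant
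\begin{equation}\label{eq:M}
M_\gamma=(1-\gamma)\inf_{u\in\sph}\pr\Big(\langle u,X\rangle\ge\|X\|\sqrt{1-\gamma^2}\Big),\qquad 0<\gamma<1.
\end{equation}
Since $M_\gamma<1$, we have, whenever $M_\gamma>0$ and $0<\alpha<1$,
\begin{equation}\label{eq:levels}
\frac{1-\alpha^2}{M_\gamma}>1-\alpha .
\end{equation}

\section{General lower bounds for geometric quantiles}\label{sec:main}

We begin with the inclusion of regions.

\begin{theorem}\label{thm:inclusion}
For every random vector $X$ in $\real^d$ and every $0<\alpha<1$,
\begin{equation}\label{eq:inclusion}
\calD(1-\alpha)\subseteq\calG(\alpha).
\end{equation}
In particular, whenever $M_\gamma>0$,
\begin{equation}\label{eq:SKV1}
\calD\Big(\frac{1-\alpha^2}{M_\gamma}\Big)\subseteq\calG(\alpha).
\end{equation}
\end{theorem}

\begin{rem}[On the hypotheses and the constant]
Theorem~3.3 of \cite{SKV} is \eqref{eq:SKV1} for continuous, fully supported $X$ and $1-M_\gamma/(d+1)<\alpha^2<1$. For rotationally invariant laws, $M_\gamma\to0$ as $d\to\infty$ \cite[Remark~3.4]{SKV}. The level in \eqref{eq:inclusion} suffers no such loss with the dimension, and it is also valid for empirical measures.
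\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:inclusion}]
Let $x\in\calD(1-\alpha)$. Put $V=(x-X)/\|x-X\|$, with $V=0$ when $X=x$, and write $\E V=\beta u$ with $\beta\ge0$ and $u\in\sph$. Since $\langle u,V\rangle\le1$,
\begin{equation}\label{eq:one}
\beta=\E\langle u,V\rangle\le\pr\big(\langle u,x-X\rangle>0\big)\le1-HD(x)\le\alpha .
\end{equation}
Since $\|V\|\le1$ and $\langle V,x-X\rangle=\|x-X\|$, every $y\in\real^d$ satisfies
\begin{equation}\label{eq:two}
\|y-X\|-\|x-X\|\ge\langle V,y-X\rangle-\langle V,x-X\rangle=\langle V,y-x\rangle .
\end{equation}
Taking expectations gives $f_{\beta u}(y)\ge f_{\beta u}(x)$. So $x$ is a geometric quantile with index $\beta u$, and $\beta\le\alpha$. This proves \eqref{eq:inclusion}, and \eqref{eq:SKV1} follows by \eqref{eq:levels}.
\end{proof}

We turn to univariate quantiles. In \cite{SKV} they enter through a computation of the distance from the halfspace median to the boundary of a depth region. That computation can be avoided by projecting on the index direction.

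\begin{theorem}\label{thm:univ}
Let $X$ be any random vector in $\real^d$, let $0<\alpha<1$ and $u\in\sph$, and let $q$ be a geometric quantile with index $\alpha u$. Then
\begin{equation}\label{eq:tail}
\pr\big(\langle u,X\rangle>\langle u,q\rangle\big)\le1-\alpha,
\end{equation}
and, for all $\theta\in\real^d$ and $p$ with $1-\alpha<p\le HD(\theta)$,
\begin{equation}\label{eq:dir}
\|q-\theta\|\ \ge\ Q_{\langle u,X\rangle}(1-p)-\langle u,\theta\rangle\ \ge\ 0 .
\end{equation}
In particular, if $\theta$ maximises $HD$ and $1-M_\gamma/(d+1)<\alpha^2<1$, then
\begin{equation}\label{eq:SKV2}
\|q-\theta\|\ \ge\ \inf_{v\in\sph}\Big|Q_{\langle v,X\rangle}\Big(1-\frac{1-\alpha^2}{M_\gamma}\Big)-\langle v,\theta\rangle\Big| .
\end{equation}
\end{theorem}

Inequality \eqref{eq:SKV2} is \cite[Theorem~3.7]{SKV}. It is governed by the projection with the lightest tail, whereas \eqref{eq:tail} and \eqref{eq:dir} use the tail in the direction $u$. Suppose, for instance, that $X$ is bivariate and fully supported, with Student margins having $\nu_1<\nu_2$ degrees of freedom, and that $u=(1,0)$. As $\alpha\to1$, \eqref{eq:tail} gives a lower bound on $\|q\|$ of order $(1-\alpha)^{-1/\nu_1}$, while the right-hand side of \eqref{eq:SKV2} is $O((1-\alpha)^{-1/\nu_2})$.

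\begin{proof}[Proof of Theorem~\ref{thm:univ}]
For $t>0$, the inequality $f_{\alpha u}(q)\le f_{\alpha u}(q+tu)$ gives
\[
\alpha\le\E\bigg[\frac{\|q+tu-X\|-\|q-X\|}{t}\bigg]\le\pr\big(\langle u,X-q\rangle<t/2\big),
\]
because the quotient is at most $1$, and is positive only when $X$ is closer to $q$ than to $q+tu$. Letting $t\downarrow0$ proves \eqref{eq:tail}.

The set $\{t:\pr(\langle u,X\rangle>t)<p\}$ contains $\langle u,q\rangle$, by \eqref{eq:tail}. It contains no $t<\langle u,\theta\rangle$, since $\pr(\langle u,X\rangle\ge\langle u,\theta\rangle)\ge HD(\theta)\ge p$. By \eqref{eq:Q},
\[
\langle u,\theta\rangle\le Q_{\langle u,X\rangle}(1-p)\le\langle u,q\rangle ,
\]
and \eqref{eq:dir} follows from $\langle u,q-\theta\rangle\le\|q-\theta\|$.

For \eqref{eq:SKV2} we use, as \cite{SKV} does, the center point theorem \cite{Rado1946}: every probability measure on $\real^d$ has a point of depth at least $1/(d+1)$. Together with \eqref{eq:levels}, it shows that $p=(1-\alpha^2)/M_\gamma$ satisfies $1-\alpha<p<1/(d+1)\le HD(\theta)$. So \eqref{eq:dir} applies and bounds the term $v=u$ of the infimum.
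\end{proof}

\begin{rem}[On the upper bounds]
The upper bounds of \cite[Theorem~3.1]{SKV} already have a short proof. For completeness, here is that argument with its two cases merged. The triangle inequality gives $\|q-X\|-\|X\|\ge\|q\|-2\min(\|X\|,\|q\|)$. Hence $f_{\alpha u}(q)\le f_{\alpha u}(0)=0$ implies
\[
(1-\alpha)\|q\|\le2\,\E\min(\|X\|,\|q\|).
\]
The expectation is at most $\E\|X\|$, and at most $k\,\pr(\|X\|\le k)+\|q\|\,\pr(\|X\|>k)$ for any $k>0$. Therefore
\[
\|q\|\le\frac{2\,\E\|X\|}{1-\alpha}
\qquad\text{and}\qquad
\|q\|\le\frac{2k\,\pr(\|X\|\le k)}{1-\alpha-2\,\pr(\|X\|>k)},
\]
the latter whenever its denominator is positive.
\end{rem}

\section{Under non-atomicity: the optimal level}\label{sec:sharp}

Inequality \eqref{eq:one} uses a single halfspace through $x$. Averaging over all of them gains a factor of $2$, and no more can be gained.

\begin{theorem}\label{thm:sharp}
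Let $0<\alpha<1$.
\begin{enumerate}
\item If $X$ has no atoms, then $\calD\big(\frac{1-\alpha}{2}\big)\subseteq\calG(\alpha)$.
\item For every $d\ge2$ and $0<p<\frac{1-\alpha}{2}$, there is a nondegenerate Gaussian vector in $\real^d$ for which $\calD(p)\not\subseteq\calG(\alpha)$.
\end{enumerate}
\end{theorem}

The proof rests on the classical identity \eqref{eq:gauss}, which writes a unit vector as an average of univariate signs. Gnettner, Yeon and Kokoszka \cite[Lemma~2.3]{Gnettner2026} use a related Gaussian comparison to prove dimension-free consistency of the empirical spatial depth.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $Z=(Z_1,\dots,Z_d)$ be a standard Gaussian vector and let $c=\E|Z_1|$.

1. For $w\in\sph$, the component of $Z$ orthogonal to $w$ is centered and independent of $\langle Z,w\rangle$. Hence
\begin{equation}\label{eq:gauss}
\E\big[Z\sgn\langle Z,w\rangle\big]=c\,w .
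\end{equation}
Let $HD(x)\ge(1-\alpha)/2$, and define $V$ and $\E V=\beta u$ as in the proof of Theorem~\ref{thm:inclusion}. Now $\|V\|=1$ almost surely. Take $Z$ independent of $X$ and put $g(z)=\E\sgn\langle z,V\rangle$. By Fubini's theorem, $\pr(\langle z,V\rangle=0)=0$ for almost every $z$. For such $z$,
\[
\pm g(z)=g(\pm z)=1-2\,\pr\big(\langle\pm z,X-x\rangle\ge0\big)\le1-2HD(x)\le\alpha .
\]
Applying \eqref{eq:gauss} with $w=V$, conditionally on $X$, we obtain
\[
c\beta=\E\big[\langle u,Z\rangle\sgn\langle Z,V\rangle\big]=\E\big[\langle u,Z\rangle\,g(Z)\big]\le c\,\alpha .
\]
Thus $\beta\le\alpha$, and \eqref{eq:two} gives $x\in\calG(\alpha)$ as before.

2. Choose $t>0$ with $\pr(Z_1\ge t)=p$, and then $s<t$ with $\pr(Z_1>s)<(1-\alpha)/2$. For $\varepsilon>0$, consider $X_\varepsilon=(Z_1,\varepsilon Z_2,\dots,\varepsilon Z_d)$, and let $e_1=(1,0,\dots,0)$. For $v\in\sph$, the variable $\langle v,X_\varepsilon\rangle$ is centered Gaussian with a positive standard deviation $\sigma\ge|v_1|$. So
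\[
\pr\big(\langle v,X_\varepsilon-te_1\rangle\ge0\big)=\pr(Z_1\ge tv_1/\sigma)\ge p,
\]
and $te_1\in\calD(p)$ for every $\varepsilon$. If $te_1\in\calG(\alpha)$, comparing the objective function at $te_1$ and $se_1$ gives
\[
\E\big[\|te_1-X_\varepsilon\|-\|se_1-X_\varepsilon\|\big]\le\alpha(t-s).
\]
By bounded convergence, as $\varepsilon\to0$ the left-hand side tends to
\[
\E\big[|t-Z_1|-|s-Z_1|\big]\ge(t-s)\big(1-2\,\pr(Z_1>s)\big)>\alpha(t-s).
\]
Hence $te_1\notin\calG(\alpha)$ for all sufficiently small $\varepsilon$.
\end{proof}

\section{Conclusion}

The inclusion of Tukey depth regions in geometric quantile regions found in \cite{SKV} follows from looking at one halfspace, the one normal to the index vector. The same halfspace gives the lower bound by univariate quantiles. Neither result needs continuity, full support or a constant depending on the distribution. For non-atomic distributions, the optimal universal depth level is $(1-\alpha)/2$ in every dimension.

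\appendix

\section{Positivity of \texorpdfstring{$M_\gamma$}{M} under full support}\label{app:M}

The statement of \cite[Theorem~3.3]{SKV} also records that $M_\gamma>0$ when $X$ is fully supported. This plays no part in \eqref{eq:inclusion}, but we verify it so that the whole statement is covered. If $u\in\sph$ and $\|z-u\|\le\gamma$, then
\[
2\langle u,z\rangle\ge\|z\|^2+1-\gamma^2\ge2\|z\|\sqrt{1-\gamma^2}.
\]
So the cone in \eqref{eq:M} contains the ball of radius $\gamma$ about $u$. Fix a finite $\gamma/2$-net $u_1,\dots,u_N$ of $\sph$. Each of these cones then contains the ball of radius $\gamma/2$ about some $u_i$, and full support gives
\[
M_\gamma\ge(1-\gamma)\min_{1\le i\le N}\pr\big(\|X-u_i\|\le\gamma/2\big)>0 .
\]

\end{document}
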